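# The Price of Predicting Hierarchies: A Quadratic Local-to-Global Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

A narrow Transformer spends about $n^2$ operations on a sentence of length $n$. Known parsers for ambiguous probabilistic context-free grammars (PCFGs) need essentially cubic time when run left to right, and matrix-multiplication time $n^\omega$ otherwise. We show that, for depth-bounded grammars, this gap disappears when accuracy is measured by the training loss. For every such grammar and every budget $W$, we construct a causal, shallow parallel predictor that uses $\tilde O(W)$ operations per token and has excess cross-entropy $\tilde O(n/W)$ over the **whole sentence**. No assumption is made on ambiguity, balance or rule probabilities. Near-quadratic work therefore suffices to match the grammar's distribution, and we show that it is necessary under the planted Orthogonal Vectors conjecture. The predictor builds a sparse chart from short spans to long ones, sampling completions according to local Earley weights. The method also applies to arbitrary recursive PCFGs on their own samples. There it takes $\tilde O(n^{5/2})$ operations left to right, and $\tilde O(n^{3-1/(\omega-1)})$ offline, which is polynomially below Valiant's bound whenever $\omega>2$.

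## 1. Introduction

Small autoregressive Transformers closely match the next-token distributions of ambiguous hierarchical grammars (Allen-Zhu & Li, 2023). Zhou, Wang and Yang (2026) explain this by a local-to-global mechanism, in which constituents are assembled bottom-up and then converted into an Earley-style prediction. They prove that the mechanism works for balanced full-binary grammars, and leave general grammars open.

In a balanced full-binary grammar, every constituent boundary is known in advance. In the grammars used in experiments, boundaries are hidden, and a parser sums over a start, a split and an end for each constituent. This takes cubic time, or $O(n^\omega)$ time with fast matrix multiplication (Valiant, 1975). A substantially faster worst-case parser would give faster clique algorithms (Abboud et al., 2015). Existing Transformer constructions pay for hidden boundaries with linear depth (Zhao et al., 2023), with $O(n^6)$ padding tokens (Jerad et al., 2026), or with one attention head per tree shape (Nandakumar et al., 2026). This leaves unclear whether *any* algorithm can match a general hierarchical grammar within the quadratic budget of attention.

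We show that one can. A language model is judged on sentences drawn from the grammar itself. On such sentences, the left context of a constituent predicts how much that constituent will matter later, and this allows most of the chart to be skipped.

**Main contributions.**

- We give a local-to-global predictor for every depth-bounded PCFG. It reaches sentence-level KL divergence $\varepsilon$ with $\tilde O(n^2/\varepsilon)$ work, in parallel time nearly linear in the grammar depth (Theorem 3.1).
- We show that the exponent 2 is optimal under the planted Orthogonal Vectors conjecture, even for grammars of polylogarithmic size (Theorem 3.2).
- We show that every PCFG, including recursive ones, can be parsed on its own samples in fewer than $n^\omega$ operations (Theorem 4.1 and Corollary 4.2).

## 2. Preliminaries

### 2.1. Probabilistic Context-Free Grammars

**Definition 2.1.** A PCFG has terminals $\Sigma$, $N$ nonterminals, a start symbol $S$, and $g$ rules of the forms $A\to BC$ and $A\to a$, with probabilities $p(\cdot)$. Derivations from every nonterminal terminate almost surely. Every sentence ends with `[EOS]`, which occurs nowhere else. The grammar has *depth $K$* if all its derivation trees have height at most $K$. We write $P$ for the law of trees and of sentences.

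In a depth-bounded grammar, no nonterminal repeats along a branch. The layered grammars of Zhou et al., whose rules have length two or three, take this form after binarization. For them, $g$ and $K$ are logarithmic in the maximum sentence length.

### 2.2. Classical Parsing

Token $t$ lies between *gaps* $t-1$ and $t$. We write $y_{(i,j]}$ for the substring between gaps $i$ and $j$. The inside algorithm computes the probability $c_A(i,j)$ that $A$ derives this substring:

$$c_A(j-1,j)=p(A\to y_j),\qquad c_A(i,j)=\sum_{A\to BC}\ \sum_{i<k<j}p(A\to BC)\,c_B(i,k)\,c_C(k,j). \tag{1}$$

We call $(A\to BC,i,k,j)$ an *edge*, with *origin* $i$ and *column* $j$. An Earley parser also computes a *context weight* $f_A(i)$. This is the total weight with which the preceding tokens lead to an $A$ starting at gap $i$ (Stolcke, 1995).

### 2.3. Predictors and Their Cost

Let $\mathcal X_m$ be the set of strings obtained by stopping at the first `[EOS]` or after $m$ tokens, whichever comes first. A *causal predictor* maps each prefix to a next-token distribution, and so defines a law $Q$ on $\mathcal X_m$. By the chain rule, $\mathrm{KL}(P\|Q)$ is its excess cross-entropy summed over all positions. Our predictors use random seeds, and $\mathbb E$ includes the average over them. We also use the Hellinger metric $d$, which satisfies

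$$d^2(P,Q)=\sum_y\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2\le \mathrm{KL}(P\|Q).$$

We count arithmetic operations, comparisons, memory accesses and random draws. The notation $\tilde O$ hides factors polynomial in $g$ and $\log(nW)$. These factors never depend on the rule probabilities.

## 3. Local-to-Global Parsing for All Depth-Bounded PCFGs

> **Question 1.** How much computation does next-token prediction need when constituent boundaries are hidden?

### 3.1. Main Results

**Theorem 3.1** (Quadratic work suffices). *Consider a depth-$K$ PCFG whose sentences have length at most $n$, and let $W\ge2$ be an integer. There is a randomized causal predictor $Q$ with*

$$\mathbb E\,\mathrm{KL}(P\|Q)=\tilde O(n/W).$$

*It uses $\tilde O(nW)$ operations of preprocessing and $\tilde O(W)$ operations per token. Given a sentence, all its predictions can be computed in parallel time $K\cdot\mathrm{polylog}(gnW)$ with total work $\tilde O(nW)$.*

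Taking $W=\tilde O(n/\varepsilon)$ gives total excess loss $\varepsilon$. The sentences generated by the predictor are then within total variation distance $\sqrt{\varepsilon/2}$ of the grammar's.

**Theorem 3.2** (Quadratic work is necessary). *Assume the planted Orthogonal Vectors conjecture (Conjecture D.1), and let $\gamma>0$. No predictor with total running time $\mathrm{poly}(g)\,n^{2-\gamma}$ achieves $\mathbb E\,\mathrm{KL}(P\|Q)\le1/100$ on all depth-bounded PCFGs with sentences of length at most $n$. This holds even when $g$ and $K$ are polylogarithmic in $n$.*

In particular, the rate $1/W$ in Theorem 3.1 cannot be improved to $1/W^{1+\gamma}$. If the conjecture also holds against nonuniform algorithms, the lower bound covers every trained architecture with truly subquadratic inference time.

### 3.2. Proof Sketch

**Local aggregation.** We merge dyadic blocks of increasing length. For each constituent label and each end position, we sample $W$ terms of (1) whose origins lie in the left half of the block. Each term is drawn in proportion to its value times a local context weight $a_i$ of its origin, and is reweighted to remove bias.

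**Why few samples suffice.** Let $\beta_i$ be the outside weight of the constituent with origin $i$, and let $M$ be the normalizer of the sampling distribution. One sampling step adds at most $(M/W)\sum_i\beta_i/a_i$ to a relative entropy. On a fixed sentence, $\beta_i/a_i$ is uncontrolled, because later tokens can favor an origin that looked unlikely. Summed over all surrounding tokens, however, $\beta_i$ is at most $a_i$, and the ratio cancels. As a result, a block of length $\ell$ costs only $N\ell/W$.

**Global prediction.** Every block predicts the next token from its own context weights. We mix these predictions across scales. If sampling loses an essential constituent, the mixture falls back on smaller blocks. Bounded depth limits the cost of each fallback to about $K\log N$ nats.

Complete proofs are in Appendices B–D.

> **Answer 1.** Matching a depth-bounded PCFG takes near-quadratic work, and conditionally no less. A shallow local-to-global computation attains this bound.

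## 4. Recursive Grammars

> **Question 2.** Does sampling still beat worst-case parsing when the depth is unbounded?

Let $\omega\in(2,3]$ be any exponent for which $\ell\times\ell$ matrices can be multiplied in $O(\ell^\omega)$ operations. Let $P_n$ be the law of a sentence $x$ truncated to $n$ tokens, and put $\tau=\mathbb E\min(|x|,n)\le n$.

**Theorem 4.1.** *For every PCFG there are randomized causal predictors with $\mathbb E\,d^2(P_n,Q)\le 8\tau/W$ and the following total costs.*

1. *For $n\le W\le n^2$, the cost is $\tilde O(n^2\sqrt W)$, reading left to right and without fast matrix multiplication.*
2. *For $n\le W\le n^{\omega-1}$, the cost is $\tilde O(n^2W^{(\omega-2)/(\omega-1)})$ when the whole string is given.*

**Corollary 4.2.** *Draw a sentence from any PCFG, conditioned on a set of sentences of length at most $n$ that has probability $\Omega(\tau/n)$. Fix $\delta\in(0,1)$.*

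1. *With probability at least $1-\delta$, all its prefix probabilities can be computed within factors $1\pm\delta$ in $\tilde O(n^{3-1/(\omega-1)})$ operations.*
2. *A parse tree can always be found, using $\tilde O(n^{3-1/(\omega-1)})$ operations in expectation.*

The new exponent is smaller than $\omega$ by $(\omega-2)^2/(\omega-1)$. With the bound $9/4$ on the matrix multiplication exponent (OpenAI, 2026), it is arbitrarily close to $11/5$.

*Remark 4.3.* No conditioning is needed if all sentences have length at most $n$. The corollary also covers long sentences from a fixed critical grammar with the usual length law $P(|x|=t)=\Theta(t^{-3/2})$. There $\tau=\Theta(\sqrt n)$, and the event $n/2\le|x|\le n$ has probability $\Theta(\tau/n)$.

> **Answer 2.** On a grammar's own samples, both the cubic and the matrix-multiplication bounds can be improved by polynomial factors.

## 5. Conclusion and Discussion

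Under the training loss, depth-bounded hierarchical prediction fits within the work and parallel time of a narrow, shallow Transformer, up to logarithmic factors. It conditionally does not fit within a polynomially smaller amount of work. The construction also gives Earley information a second role: besides producing the final prediction, it decides at every scale which constituents are worth building.

Our predictors are algorithms, and we do not construct softmax weights for them. They store $\tilde O(W)$ numbers per position and read earlier positions by address. Whether polylogarithmic memory per position suffices for constant sentence-level loss remains open, as does the optimal exponent for recursive grammars. Theorem 3.1 holds with short floating-point numbers (Remark C.3), while Section 4 is proved in the arithmetic model only.

## Impact Statement

This work is theoretical. It may help reduce the cost of grammar-based inference, and we foresee no specific harms.

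## A. Related Work

**Context-Free Parsers.** Exact prefix parsers take cubic time (Jelinek & Lafferty, 1991; Stolcke, 1995; Nowak & Cotterell, 2023). Pasti et al. (2026) reduce prefix parsing to ordinary parsing, which makes Valiant's algorithm applicable. Online recognition is known in time $n^{3-o(1)}$ (Dudek & Gawrychowski, 2024). Inaba (2026) studies a different average case, with unambiguous grammars and uniformly random strings. We know of no earlier bound below $n^\omega$ for samples from arbitrary PCFGs.

**Pruning and Sampling.** Pruning by forward probabilities goes back to Stolcke (1995) and Roark (2001). Levy et al. (2008) parse with particle filters, and Fu et al. (2022) randomize dynamic programs over large label sets. Our sampling step is the nonnegative matrix-product sampler of Cohen and Lewis (1999), applied after scaling rows by context weights. Our substring recurrences are variants of classical ones (Corazza et al., 1991), and the mixture over scales is partition tree weighting (Veness et al., 2013). What is new is the choice of sampling steps and the cancellation argument, which together give sentence-level guarantees for every grammar.

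**Limits of Efficient Language Models.** Sharan et al. (2018) show that a window of length $w$ gives per-token loss $\tilde O(1/w)$ when the past and future share little information. Parsing such windows with an exact prefix parser costs $w^2$ operations per token. This gives the rate $W^{-1/2}$, against our $W^{-1}$. Alman and Yu (2025) prove conditional worst-case limits for subquadratic architectures on document similarity. Theorem 3.2 concerns the training loss on a small grammar.

## B. Sampled Charts

### B.1. Weighted Occurrences

An *occurrence* of a nonempty string $y$ is a derivation tree $T$ with a marked substring of its yield equal to $y$. We use two modes.

- In *anchored* mode only prefixes may be marked, and $\lambda=1$.
- In *floating* mode any substring may be marked, and $\lambda$ is the expected sentence length. We use this mode only for depth-bounded grammars.

In either mode,

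$$\nu(y)=\lambda^{-1}\sum_{\text{occurrences of }y}P(T)$$

is a probability distribution on every $\mathcal X_m$. We set $\nu(\emptyset)=1$.

Each binary node inside the marked substring determines an edge. Give every edge $e$ a multiplier $\xi_e\ge0$. The *weight* of a tree is its probability times the multipliers of its edges. An *$A$-context* is a tree from $S$ with one leaf $A$ left unexpanded, called the hole. Define the following quantities.

- $c_A(i,j)$ is the total weight of trees from $A$ with yield $y_{(i,j]}$. It satisfies (1) with each term multiplied by $\xi_e$.
- $f_A(i)$ is the total weight of $A$-contexts whose yield to the left of the hole ends with $y_{(0,i]}$ (floating) or equals it (anchored). Only edges within gaps $0,\dots,i$ carry multipliers.
- $F(y)$ is $\lambda^{-1}$ times the total weight of the occurrences of $y$, using multipliers only in columns smaller than $|y|$.

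Removing the leaf of the last token gives

$$\lambda F(y_{(0,t]}a)=\sum_A f_A(t)\,p(A\to a). \tag{2}$$

The *chart predictor* $Q$ normalizes (2) over $a$. It predicts uniformly if all these numbers vanish.

Separating contexts by the rule above the hole gives

$$f_C(k)=\mathbf 1[C=S,\,k=0]+\sum_{A\to CD}p\,f_A(k)+\sum_{A\to BC}p\Big(o_Ah_B(k)+\sum_{0\le i<k}f_A(i)\,c_B(i,k)\Big). \tag{3}$$

Here $p$ is the probability of the rule being summed over. In anchored mode, $o_A=0$. In floating mode, $o_A$ is the expected number of $A$-nodes in a tree, and $h_B(k)$ is the weight of trees from $B$ having $y_{(0,k]}$ as a proper suffix. Thus $h_B(0)=1$, and for $k\ge1$,

$$h_A(k)=\sum_{A\to BC}p\Big(h_C(k)+\sum_{0\le i<k}h_B(i)\,c_C(i,k)\Big). \tag{4}$$

### B.2. The Sampling Step

A *batch* is a set of edges with a common parent $A$, a common column $j$, and origins in an interval $I$. It comes with positive weights $(a_i)_{i\in I}$ and its own independent seed. Edges that belong to no batch have multiplier 1.

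For an edge of the batch, let $v_e=p(A\to BC)\,c_B(i,k)\,c_C(k,j)$. Let $v_i$ be the sum of these values over edges with origin $i$, and let $M=\sum_i a_iv_i$.

If $M>0$, draw $W$ independent edges with probabilities $a_iv_e/M$. Let $n_i$ count the draws with origin $i$. Every edge of the batch with origin $i$ receives the multiplier

$$\xi_i=\frac{n_iM}{Wa_iv_i},$$

except that $\xi_i=1$ when $v_i=0$. Conditionally on the values and weights, for $v_i>0$,

$$\mathbb E\,\xi_i=1,\qquad \operatorname{Var}\xi_i\le \frac{M}{Wa_iv_i}. \tag{5}$$

**Implementation.** The batch contributes $n_iM/(Wa_i)$ to $c_A(i,j)$, so the numbers $v_i$ are never computed. For each rule and split $k$, store the sum

$$G=\sum_{i\in I,\ i<k}a_i\,c_B(i,k)$$

in a binary tree of partial sums. In both of our constructions, $G$ does not depend on $j$. To draw an edge, first choose a rule and a split with probability proportional to $p\,G\,c_C(k,j)$. These numbers sum to $M$. Then choose $i$ by descending the stored tree. Each draw takes logarithmic time.

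We require two properties of the batches.

- **(S1)** They are disjoint, and no occurrence contains two edges of one batch.
- **(S2)** The values and weights of a batch in column $j$ are determined by $y_{(0,j]}$ and by certain batches in columns at most $j$, called its *inputs*. The inputs include all batches that can occur below its edges. The input relation is acyclic.

A set of batches is *closed* if it contains the inputs of its members.

**Lemma B.1** (Unbiasedness). *Fix $y$, a closed set $\mathcal D$, and a set of edges with at most one from each batch. Given the seeds of $\mathcal D$, the expected product of their multipliers equals the product over only those edges that lie in $\mathcal D$. In particular, $\mathbb EF(y)=\nu(y)$.*

*Proof.* Order the batches so that inputs come first and $\mathcal D$ is an initial segment. Remove the other factors from last to first, using (5). ∎

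### B.3. The Cost of One Batch

Fix an order of the batches in which inputs come first, and define

$$\Delta=\mathbb E\sum_{y\in\mathcal X_m}F(y)\log\frac{F(y)}{\nu(y)}.$$

Consider a batch $b$ with data $(A,I,j)$ and a string $y$ with $|y|>j$. Let $\beta_i(y)$ be the total weight of $A$-contexts that match $y$ outside a hole placed at $(i,j]$. In this weight, use only multipliers from batches before $b$ and from columns smaller than $|y|$.

**Lemma B.2** (Cancellation). *Suppose that each batch $b$ has a gap $s\le\min I$ and a closed set $\mathcal D$ of earlier batches with the following properties. The numbers $M$ and $a_i$ depend only on $z=y_{(s,j]}$ and the seeds of $\mathcal D$. Moreover, for all $z$ and all $i\in I$,*

$$\sum_{y\in\mathcal X_m:\ |y|>j,\ y_{(s,j]}=z}\mathbb E[\beta_i(y)\mid\mathcal D]\le a_i. \tag{6}$$

*Then, with $z$ ranging over strings without* `[EOS]`,

$$\Delta\le\frac1{\lambda W}\sum_b|I|\sum_z\mathbb E M.$$

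*Proof.* Let $\Phi(u)=u\log u$. Since $\mathbb EF=\nu$, we have $\Delta=\sum_y\mathbb E[\Phi(F(y))-\Phi(\nu(y))]$.

Start with all multipliers equal to 1 and switch the batches on in order. Let $F^-$ and $F^+$ be the values of $F(y)$ just before and after switching on $b$. They agree if $|y|\le j$. Otherwise, (S1) and (S2) give

$$\lambda F^-=R+\sum_i\beta_iv_i,\qquad \lambda F^+=R+\sum_i\beta_iv_i\xi_i,$$

where $R\ge0$ is the weight of occurrences that avoid $b$.

Condition on the earlier seeds. If $F^-=0$, then $F^+=0$. Otherwise $F^+/F^-$ has mean 1 and is a convex combination of 1 and the $\xi_i$. Convexity of $\Phi$, the inequality $\Phi(u)\le u(u-1)$, and (5) give

$$\mathbb E\,\Phi(F^+)-\Phi(F^-)=F^-\,\mathbb E\,\Phi\!\left(\frac{F^+}{F^-}\right)\le\frac1\lambda\sum_i\beta_iv_i\operatorname{Var}\xi_i\le\frac{M}{\lambda W}\sum_i\frac{\beta_i}{a_i}.$$

Now average over the seeds outside $\mathcal D$, and sum over all $y$ with a given $z$. By (6), each origin contributes at most $M/(\lambda W)$. Averaging over the remaining seeds and summing over $z$ and $b$ proves the lemma. ∎

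### B.4. From Weights to Predictions

For fixed seeds, $F$ need not sum to 1. The next lemma shows that normalizing at each token loses only a constant factor.

**Lemma B.3.** *The chart predictor satisfies $\mathbb E\,d^2(\nu,Q)\le4\Delta$. Also, $\Pr[F(y)=0]\le\Delta$ when $y\sim\nu$ is independent of the seeds.*

*Proof.* For $1\le t<|y|$, put

$$U_t=\frac{\sum_aF(y_{(0,t]}a)}{F(y_{(0,t]})}.$$

If the denominator vanishes, so does the numerator, and we set $U_t=1$. The numerator differs from the denominator only by including the multipliers of column $t$. By Lemma B.1, $U_t$ has mean 1 given the seeds of earlier columns. Hence $U=\prod_tU_t$ has mean 1 for each $y$. Telescoping gives $F=QU$.

It follows that $F$, $Q$, $\nu$ and $\nu U$ are all probability densities on pairs (string, seeds). On this joint space,

$$\Delta=\mathrm{KL}(F\|\nu)=\mathrm{KL}(F\|Q)+\mathrm{KL}(F\|\nu U).$$

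Thus $d^2(F,\nu)\le\Delta$ and $d^2(F,Q)\le\Delta$. The triangle inequality gives the first claim. The second holds because the set $\{F=0\}$ contributes its entire $\nu$-mass to $d^2(F,\nu)$. ∎

## C. A Local-to-Global Predictor for Depth-Bounded PCFGs

### C.1. Construction

Work in floating mode on $\mathcal X_{2^r}$. A *block of scale $h$* is an aligned interval of $2^h$ gaps among $0,\dots,2^r-1$.

Consider a block with left end $s$ and halves $I$ and $J$. For each $j\in J$ and each nonterminal $A$, form one batch from all edges with parent $A$, origin in $I$ and column $j$. Its weights are

$$a_i=f^{[s]}_A(i)+\frac{|\Sigma|^{-(i-s)}}{|I|}. \tag{7}$$

Here $f^{[s]}$ is the floating context weight computed with gap $s$ in the role of gap 0. The second term ensures positivity.

Two nodes with the same column are nested, and nested nodes have different labels. This gives (S1).

Define the height of a nonterminal as the maximum height of its trees. The inputs of a batch lie in its block, in columns at most $j$. They have either a smaller scale, or the same scale and a parent of smaller height. Ordering batches by scale and then by height gives (S2).

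Let $Q_r$ be the resulting chart predictor.

### C.2. Accuracy of the Sampled Chart

**Lemma C.1.** $\mathbb E\,d^2(\nu,Q_r)\le4Nr2^r/W$.

*Proof.* We apply Lemma B.2. For a batch $b$, let $\mathcal D$ consist of the earlier batches that lie in its block and have column at most $j$. This set is closed. Together with $z=y_{(s,j]}$, its seeds determine $M$ and the $a_i$.

**Verifying (6).** Consider a context counted by $\beta_i(y)$. By Lemma B.1, conditional expectation removes all its multipliers outside $\mathcal D$.

An edge of this context within gaps $s,\dots,j$ is of one of two kinds.

- It lies within $s,\dots,i$. Then it has a smaller scale and belongs to $\mathcal D$.
- It is an ancestor of the hole, with origin in $I$ and column $j$. Then its parent has greater height than $A$, so its batch comes after $b$.

The remaining weight is therefore exactly the weight of this context in $f^{[s]}_A(i)$. Given $z$, a context determines at most one $y\in\mathcal X_{2^r}$, since the other tokens are read off on the two sides of the hole. The left side of (6) is thus at most $f_A^{[s]}(i)\le a_i$.

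**Summing the normalizers.** Fix the block and $A$. By Lemma B.1,

$$\sum_{j\in J}\sum_z\sum_{i\in I}\mathbb E\big[f_A^{[s]}(i)\,v_i\big]$$

is a sum of $P(T)$ over certain triples $(T,\text{an }A\text{-node},i)$. In each triple, the node covers the token between $I$ and $J$. Mark that token in $T$. A token has at most one ancestor labeled $A$, so $T$ and the marked token determine the triple. The sum is therefore at most the expected sentence length $\lambda$.

For the second term of (7), the quantity $\sum_z|\Sigma|^{-(i-s)}\,\mathbb Ev_i$ is at most the probability that $A$ derives $j-i$ tokens. Summing over $j$ and averaging over $i$ gives at most 1.

Since $\lambda\ge1$, a block of scale $h$ contributes at most

$$\frac{N2^{h-1}(\lambda+1)}{\lambda W}\le\frac{N2^h}{W}$$

to $\Delta$. There are $2^{r-h}$ such blocks for each $h=1,\dots,r$. Hence $\Delta\le Nr2^r/W$, and Lemma B.3 completes the proof. ∎

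### C.3. Mixing the Scales

The predictor $Q_r$ may give probability zero to a valid string, so Lemma C.1 does not yet bound cross-entropy.

Every sub-block carries its own copy of the construction. The block of scale $h$ with left end $s$ predicts tokens $s+1,\dots,s+2^h$. Split $y=y'y''$ after $2^{r-1}$ tokens, with $y''$ empty if $y$ has already ended. Define

$$R_0=\nu,\qquad R_r(y)=\Big(1-\frac1W\Big)Q_r(y)+\frac1W\,R_{r-1}(y')\,R_{r-1}(y''). \tag{8}$$

The last two factors use the left and right sub-blocks, and the empty string has value 1. Each $R_r$ is a probability distribution on $\mathcal X_{2^r}$, and (8) also holds for its prefix probabilities.

**Lemma C.2.** *Let $\Gamma=(N+1)^K$ and $\Lambda=\log(8\Gamma W^2)$. For $r\ge1$,*

$$\mathbb E\,\mathrm{KL}(\nu\|R_r)=O\big(N\Lambda r^22^r/W\big).$$

*Proof.* Draw $y\sim\nu$ independently of the seeds. Each occurrence of $y'y''$ gives a distinct occurrence of $y''$. Hence

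$$\Pr(y')=\nu(y'),\qquad \Pr(y'')\le\nu(y''). \tag{9}$$

**Information across a cut.** Let $\theta=\log\frac{\nu(y)}{\nu(y')\nu(y'')}$. Let $\sigma$ be the list of nonterminals still waiting to be expanded after the last token of $y'$. It takes at most $\Gamma$ values, and $y'$ and $y''$ are independent given $\sigma$. By (9) and Jensen's inequality,

$$\mathbb Ee^\theta\le\sum_{y',y''}\frac{\Pr(y')\Pr(y''\mid y')^2}{\Pr(y'')}\le\sum_{\sigma,y''}\frac{\Pr(\sigma)\Pr(y''\mid\sigma)^2}{\Pr(y'')}\le\sum_{\sigma,y''}\Pr(y''\mid\sigma)\le\Gamma.$$

**Large losses.** Put $L_r=\log(\nu(y)/R_r(y))$ and $X_r=(L_r-\log8)_+$. Call the block *bad* if $Q_r(y)<\nu(y)/4$. On this event, $(\sqrt\nu-\sqrt{Q_r})^2\ge\nu/4$. Lemma C.1 therefore gives $\Pr(\text{bad})\le16Nr2^r/W$.

If the block is not bad, the first term of (8) gives $X_r=0$. If it is bad, we use the second term. Writing $X'$ and $X''$ for the corresponding quantities on the two halves,

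$$X_r\le\mathbf 1[\text{bad}]\big(\log(8W)+\theta_+\big)+X'+X''.$$

Now use $\theta_+\le\log(\Gamma W)+e^\theta/(\Gamma W)$, together with (9):

$$\mathbb EX_r\le2\,\mathbb EX_{r-1}+\frac{16N\Lambda r2^r+1}{W}.$$

Since $X_0=0$, it follows that $\mathbb EX_r\le17N\Lambda r^22^r/W$.

**Small losses.** Every real $L$ satisfies

$$L+e^{-L}-1\le7(1-e^{-L/2})^2+(L-\log8)_+. \tag{10}$$

For $L\le\log8$, put $u=e^{-L/2}$. The inequality $-\log u\le1/u-1$ bounds the left side by $(1+2/u)(1-u)^2\le7(1-u)^2$. For $L>\log8$, the left side has derivative below 1 and the right side has derivative at least 1.

Average (10) with $L=L_r$ under $\nu$, and add to both sides the mass of $R_r$ outside the support of $\nu$. This gives

$$\mathbb E\,\mathrm{KL}(\nu\|R_r)\le7\,\mathbb E\,d^2(\nu,R_r)+\mathbb EX_r.$$

By convexity, $d^2(\nu,R_r)\le d^2(\nu,Q_r)+2/W$. Lemma C.1 finishes the proof. ∎

### C.4. Proof of Theorem 3.1

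**Accuracy.** Assume $n\ge2$. Modify the grammar so that it generates $\#^n\,\texttt{[BOS]}\,x$, where $x\sim P$ and both added symbols are new. Repeated doubling does this while increasing $g$, $N$ and $K$ by $O(\log n)$. Now $\lambda\le2n+1$. Let $r$ be the least integer with $2^r\ge2n+1$.

The predictor draws $u$ uniformly from $\{1,\dots,n\}$ and uses

$$Q=R_r(\,\cdot\mid\#^u\,\texttt{[BOS]}).$$

These $n$ prefixes are mutually exclusive. Under $\nu$, each has probability $1/\lambda$ and is followed by a sentence with law $P$. The chain rule and Lemma C.2 give

$$\mathbb E\,\mathrm{KL}(P\|Q)\le\frac{\lambda}{n}\,\mathbb E\,\mathrm{KL}(\nu\|R_r)=\tilde O(n/W).$$

**Work.** A batch creates at most $W$ nonzero entries. Each column therefore has at most $rW+1$ nonzero entries per nonterminal, which we store as a list.

At each gap and scale, the sums (3) and (4), the trees for $G$, and the distribution over rules and splits all range over these lists. Together with the draws, they cost $\tilde O(W)$. Equations (2) and (8) cost $\tilde O(1)$ per gap. None of these quantities uses a later token. Processing the padding is the preprocessing step.

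**Parallel time.** Suppose all smaller scales are complete. Evaluate (4) by increasing height, then (3) by decreasing height, then the batches by increasing height. Each of these $O(K+\log n)$ stages handles all gaps at once in polylogarithmic time. There are $r$ scales. The prefix probabilities of the block predictors are then obtained by parallel prefix products, and (8) takes $r$ more stages. ∎

*Remark C.3 (Precision).* With the draws fixed, the computation is a circuit of depth $t=K\cdot\mathrm{polylog}(gnW)$ that adds, multiplies and divides nonnegative numbers. Each gate at most doubles the logarithmic relative error and adds one rounding error. Hence mantissas of $t+O(\log(gnW))$ bits change the probability of any sequence of draws by at most a factor 2, and each prediction by at most a factor $e^{1/W}$. The per-token divergences are nonnegative, so the bound $\tilde O(n/W)$ survives. Exponents need only $O(t)$ more bits than those of the rule probabilities.

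## D. The Quadratic Lower Bound

Let $q=\lceil\log_2^2v\rceil$, and define $\rho$ by $(1-\rho^2)^q=v^{-4}$. A *null* instance consists of two lists of $v$ vectors in $\{0,1\}^q$, with independent Bernoulli($\rho$) entries.

A *planted* instance replaces one uniformly chosen vector in each list by a correlated pair. The coordinate pairs of these two vectors are independent. They equal $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $\rho$, $\rho$ and $1-2\rho$.

**Conjecture D.1** (Kühnemann et al., 2025, Conjecture 1, for two lists in this dimension). *For every $\gamma>0$, no randomized $O(v^{2-\gamma})$-time algorithm correctly identifies both null and planted instances with probability at least $2/3$.*

*Proof of Theorem 3.2.* **The grammar.** Let $m$ be a power of two in $[10v,20v)$. Let $Z$ generate $t$ independent null vectors, where $t$ is uniform on $\{0,\dots,m-1\}$. To do so, it independently includes or omits a run of $2^h$ vectors for each $h<\log_2m$.

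For each label $\sigma\in\{0,1\}$, add the rules

$$S\to Z\,Y^\sigma_q\,Z\ \#\ \sigma\ \texttt{[EOS]},\qquad Y^\sigma_i\to a\,Y^\sigma_{i-1}\,b,\qquad Y^\sigma_0\to Z\,\#\,Z.$$

The two start rules have probability $1/2$ each. The bits $(a,b)$ follow the null coordinate law when $\sigma=0$ and the planted law when $\sigma=1$.

A sentence thus consists of two lists followed by a label, with the vectors of the second list written backwards. Its length is at most $n=O(vq)$. After the standard conversion to Chomsky normal form, the size and depth are polylogarithmic in $v$. Rounding $\rho$ to $O(\log v)$ bits changes all probabilities below by $o(1)$.

**A good predictor finds the label.** When $\sigma=1$, the lists contain an orthogonal pair. When $\sigma=0$, they do so with probability $O(v^{-2})$. A label drawn from the true conditional law given the lists is therefore wrong with probability $o(1)$.

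Suppose $\mathbb E\,\mathrm{KL}(P\|Q)\le1/100$. By the chain rule and Pinsker's inequality, a label drawn from $Q$ is wrong with probability at most $\sqrt{1/200}+o(1)$. Conditioned on either label, its error is below $0.15$ for large $v$.

**Embedding an instance.** For each list, draw $t$ and $t'$ independently and uniformly from $\{0,\dots,m-1\}$, and keep only the length $t+t'+1$. Given this length, the position of the grammar's special vector is uniform on an interval.

Each interval size $k<m$ arises from exactly $2k$ pairs $(t,t')$. The interval therefore has fewer than $v$ positions with probability at most $v^2/m^2\le0.01$. In that case, answer arbitrarily.

Otherwise, place the $v$ input vectors at uniformly random distinct positions of the interval. Fill the rest of the list with fresh null vectors. The resulting lists have exactly the grammar's law given their lengths and the correct label.

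Sampling the label from $Q$ thus succeeds with probability at least $0.83$ on both kinds of instance. It takes time $v^{2-\gamma+o(1)}$, contradicting Conjecture D.1. ∎

## E. Sampled Charts for Recursive PCFGs

### E.1. Construction and Accuracy

Work in anchored mode on $\mathcal X_n$, so that $\nu=P_n$. Cut the gaps $0,\dots,n-1$ into consecutive intervals of length $\ell\le n$. Call an edge *far* if $i$, $k$ and $j$ lie in three different intervals.

For each interval $I$, column $j$ and nonterminal $A$, form one batch from the far edges with these data. Its weights are

$$a_i=f_A(i)+\frac{|\Sigma|^{-i}}{Nn^2}.$$

All other edges are evaluated exactly. Order the batches by increasing column and, within a column, by $I$ from right to left. This gives (S2).

If two nodes share a column, the inner one lies in the right child of the outer one. If the outer one is far, its origin therefore lies in a strictly earlier interval. This gives (S1). It also shows that every far ancestor of an edge belongs to a later batch.

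Apply Lemma B.2 with $s=0$ and with $\mathcal D$ the set of all earlier batches. Ancestors of the hole and nodes to its right contribute no multipliers to $\beta_i$. Only those within gaps $0,\dots,i$ remain. Given $z$, each context determines at most one $y$. Hence the left side of (6) is at most $f_A(i)\le a_i$.

By Lemma B.1, the sum $\sum_b\sum_z\sum_i\mathbb E[f_A(i)v_i]$ is the expected number of far nodes with column smaller than $|y|$, in a tree drawn from $P$. Mark the tokens of $y$ whose positions are multiples of $\ell$. A far node has a marked token under each child, so it is a branching node of the subtree spanned by the marked tokens. There are at most $|y|/\ell$ such nodes.

As in Lemma C.1, the second term of $a_i$ contributes at most $1/(Nn^2)$ for each pair $(A,i)$. Its total contribution is at most $1/n$. Therefore

$$\Delta\le\frac{\ell}{W}\Big(\frac\tau\ell+\frac1n\Big)\le\frac{2\tau}{W}. \tag{11}$$

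Lemma B.3 now gives the accuracy claimed in Theorem 4.1, for every choice of $\ell$.

### E.2. Proof of Theorem 4.1

It remains to count operations.

**Context weights and sampling.** Since derivations terminate, the powers of the matrix $\big(\sum_Dp(A\to CD)\big)_{A,C}$ tend to zero. Equation (3) can thus be solved at each gap with one precomputed inverse. All context weights and all trees for $G$ cost $\tilde O(n^2)$.

There are $O(Nn^2/\ell)$ batches, each costing $\tilde O(n+W)$. Since $W\ge n$, sampling costs $\tilde O(n^2W/\ell)$ in total.

**Left-to-right evaluation.** Each chart entry has $O(g\ell)$ edges that are not far. Evaluating these directly costs $\tilde O(n^2\ell)$. Taking $\ell=\lceil\sqrt W\rceil$ proves part 1.

**Offline evaluation.** Take $\ell$ to be a power of two. Process the column intervals $J$ from left to right. For each, compute the tile $J\times J$, then the tiles $I\times J$ from right to left, and finally the context weights on $J$.

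When a tile $I\times J$ is reached, all inputs of its batches are known, so we sample them. It remains to include the splits $k\in I\cup J$, for which we use Valiant's recursion. Halve both intervals and solve the quarters in the order

$$I_2\times J_1,\qquad I_1\times J_1,\qquad I_2\times J_2,\qquad I_1\times J_2.$$

Before solving a quarter with rows $I_1$, add the contributions of splits in $I_2$. Before solving one with columns $J_2$, add those of splits in $J_1$. Each addition consists of at most $g$ products of matrices that are already known.

The cost satisfies $T(\ell)=4T(\ell/2)+O(g\ell^\omega)$, so $T(\ell)=O(g\ell^\omega)$. A diagonal tile reduces to two smaller diagonal tiles and one off-diagonal tile, and obeys the same bound.

The total cost is

$$\tilde O\big(n^2\ell^{\omega-2}+n^2W/\ell\big).$$

Taking $\ell=\Theta(W^{1/(\omega-1)})$ proves part 2. ∎

### E.3. Proof of Corollary 4.2

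Conditioning multiplies every failure probability by at most $O(n/\tau)$.

**Prefix probabilities.** Fix the seeds. Consider the minimal prefixes $w$ with $P(w)>0$ and $|Q(w)/P(w)-1|>\delta$. They define disjoint events, and each satisfies

$$\big(\sqrt{P(w)}-\sqrt{Q(w)}\big)^2\ge\delta^2P(w)/9.$$

Grouping outcomes cannot increase Hellinger distance. The total probability of these prefixes is therefore at most $9d^2(P_n,Q)/\delta^2$. After averaging over seeds and conditioning, the failure probability is $O(n/(W\delta^2))$. Take $W=\Theta(n/\delta^3)$ in Theorem 4.1(2).

**Finding a tree.** Evaluate the last column exactly, at cost $\tilde O(n^2)$. Then $c_S(0,|x|)=F(x)$. If this number is positive, a tree can be recovered top-down, because every positive entry of length at least two has a rule and a split with positive children. This costs $\tilde O(n^2)$.

By (11) and Lemma B.3, the conditional probability that $F(x)=0$ is $O(n/W)$. Try $W=n,2n,4n,\dots$ until a tree is found. Once $W$ exceeds $n^{\omega-1}$, run the exact algorithm instead.

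Attempt $t$ is reached with probability $O(2^{-t})$. Its cost grows only as $2^{t(\omega-2)/(\omega-1)}$, so the expected costs form a convergent geometric series. The exact algorithm contributes $\tilde O(n^{2-\omega}\cdot n^\omega)=\tilde O(n^2)$ in expectation. The expected total is $\tilde O(n^{3-1/(\omega-1)})$. ∎
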